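# FAST INCREMENTAL EXPECTATION-MAXIMIZATION ALGORITHM: THE $\sqrt n$ RATE FROM THE TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast Incremental Expectation Maximization (FIEM) replaces the full E-step of EM by a sampled one, corrected with a table of stored statistics. Gach, Fort and Moulines showed that, with $n$ observations, it reaches an $\epsilon$-stationary point in $O(\sqrt n\,\epsilon^{-3/2})$ iterations. We give a short, self-contained proof of this theorem and of their two other rate statements, with no loss in the constants. By the triangle inequality, the root mean square lag of the table satisfies a linear recursion with no parameter to tune. Each rate then amounts to an estimate of the same geometric sum. The argument also gives the iteration count $O(\min(n^{2/3}\epsilon^{-1},\epsilon^{-3}))$.

**Index Terms:** Expectation Maximization, Finite sums, Non convex optimization, Stochastic Approximation, Variance reduction.

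## 1. INTRODUCTION

EM [1] fits a latent variable model by alternating a conditional expectation and an optimization. The expectation involves all $n$ observations, and its cost has motivated incremental [2] and online [3] variants. FIEM, due to Karimi, Wai, Moulines and Lavielle [4], uses two observations per iteration together with the control variate of SAGA [5]. After $K_{\max}$ iterations, its mean squared gradient is of order $n^{2/3}/K_{\max}$ [4].

Gach, Fort and Moulines [6] sharpened the constants in this bound and extended it to non uniform stopping times. Their main theorem is a second bound, of order $n^{1/3}/K_{\max}^{2/3}$, which gives the $\sqrt n$ complexity. The proofs appear in [7].

These analyses descend from that of non convex SAGA by Reddi, Sra, Póczos and Smola [8]. One expands the squared distance between the iterate and the stored points, splits the cross term with a free parameter, propagates weights through the resulting recursion, and tunes the parameter. For loopless SVRG the weights can be kept constant [9], but the tuning remains. The recent short analysis of SAGA by Zhu, Heath and Mitra [10] uses step sizes of order at most $1/n$, and so does not give the rates considered here.

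We work with the $L^2$ norm of that distance instead of its square. The noise is handled by Pythagoras' theorem and the drift by the triangle inequality, so there is no cross term to split and no weight to construct. This separation of noise and drift is familiar elsewhere, for instance for Langevin algorithms [11]. The descent inequality, the variance bound and the idea of tracking the stored points come from [4, 7, 8], and are proved again below. Our contribution is the shorter argument that joins them and reduces all the rates to one geometric sum.

Section 2 describes the model and the algorithm. Section 3 states the rates, and Section 4 proves them.

## 2. THE MODEL AND THE INCREMENTAL ALGORITHM

We use the setting of [6]. Write $[[n]]=\{1,\dots,n\}$. The function to be minimized over $\Theta$ is

$$F(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta)+\mathsf R(\theta),\qquad \mathcal L_i(\theta)=-\log\int_{\mathsf Z}w_i(z)\,e^{\langle s_i(z),\phi(\theta)\rangle-\psi(\theta)}\,\nu(\mathrm dz).$$

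**A1** *The set $\Theta\subseteq\mathbb R^d$ is open and $\nu$ is a $\sigma$-finite measure on $\mathsf Z$. The maps $\mathsf R,\psi:\Theta\to\mathbb R$, $\phi:\Theta\to\mathbb R^q$, $s_i:\mathsf Z\to\mathbb R^q$ and $w_i:\mathsf Z\to\mathbb R_+$ are measurable, and every $\mathcal L_i$ is finite on $\Theta$.*

Thus $p_i(z;\theta)=w_i(z)\exp(\langle s_i(z),\phi(\theta)\rangle-\psi(\theta)+\mathcal L_i(\theta))$ is a probability density with respect to $\nu$.

**A2** *Every mean $\bar s_i(\theta)=\int s_i(z)\,p_i(z;\theta)\,\nu(\mathrm dz)$ exists. For each $s\in\mathbb R^q$, the function $\psi+\mathsf R-\langle s,\phi\rangle$ has exactly one minimizer $\mathsf T(s)$ in $\Theta$.*

Set

$$\bar s=\frac1n\sum_{i=1}^n\bar s_i,\qquad h(s)=\bar s\circ\mathsf T(s)-s,\qquad V=F\circ\mathsf T .$$

**A3** *The maps $\phi,\psi,\mathsf R,\mathsf T$ are $C^1$. At every $s$, the Jacobian $B(s)$ of $\phi\circ\mathsf T$ is symmetric, with eigenvalues in $[v_{\min},v_{\max}]\subset(0,\infty)$. Each $\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz, and $s\mapsto B(s)h(s)$ is $L_{\dot V}$-Lipschitz.*

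We put $L^2=n^{-1}\sum_iL_i^2$. As is implicit in [6], the constants $L$ and $L_{\dot V}$ are taken positive.

### 2.1. The gradient in the statistic-space

The following identity is classical (see [12, 7]). We derive it from Jensen's inequality, which avoids differentiating under the integral.

**Lemma** *Under A1 to A3, $V$ is differentiable and $\nabla V=-Bh$.*

*Proof.* Let $\Phi=\phi\circ\mathsf T$ and $\Psi=(\psi+\mathsf R)\circ\mathsf T$. For $s,t\in\mathbb R^q$,

$$V(t)-V(s)=\Psi(t)-\Psi(s)-\frac1n\sum_{i=1}^n\log\int e^{\langle s_i(z),\Phi(t)-\Phi(s)\rangle}p_i(z;\mathsf T(s))\,\nu(\mathrm dz).$$

The minimality of $\mathsf T(t)$ gives $\Psi(t)-\Psi(s)\le\langle t,\Phi(t)-\Phi(s)\rangle$. Together with Jensen's inequality, this yields the upper bound in

$$\langle s-\bar s\circ\mathsf T(t),\Phi(t)-\Phi(s)\rangle\le V(t)-V(s)\le\langle t-\bar s\circ\mathsf T(s),\Phi(t)-\Phi(s)\rangle .$$

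The lower bound follows by exchanging $s$ and $t$. Since $\bar s\circ\mathsf T$ is continuous, both bounds equal $-\langle h(s),B(s)(t-s)\rangle+o(\|t-s\|)$ as $t\to s$. ∎

In particular, $\|\nabla V\|\le v_{\max}\|h\|$ and $\nabla V$ is $L_{\dot V}$-Lipschitz. Integrating $\nabla V$ along a segment gives

$$V(s+y)\le V(s)-\langle B(s)h(s),y\rangle+\frac{L_{\dot V}}2\|y\|^2. \tag{1}$$

### 2.2. The FIEM algorithm

Fix $\widehat S^0\in\mathbb R^q$ and positive deterministic step sizes $\gamma_1,\dots,\gamma_{K_{\max}}$. Let all the indices $I_k,J_k$ be independent and uniform on $[[n]]$. The table starts at $\mathsf S_{0,i}=\bar s_i\circ\mathsf T(\widehat S^0)$. For $k=0,\dots,K_{\max}-1$, FIEM refreshes one entry,

$$\mathsf S_{k+1,i}=\begin{cases}\bar s_i\circ\mathsf T(\widehat S^k)&\text{if }i=I_{k+1},\\ \mathsf S_{k,i}&\text{otherwise,}\end{cases}\qquad \widetilde S^{k+1}=\frac1n\sum_{i=1}^n\mathsf S_{k+1,i},$$

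and then moves to

$$\widehat S^{k+1}=\widehat S^k+\gamma_{k+1}\Big(\bar s_{J_{k+1}}\circ\mathsf T(\widehat S^k)-\widehat S^k+\widetilde S^{k+1}-\mathsf S_{k+1,J_{k+1}}\Big). \tag{2}$$

These random variables take finitely many values, so all the expectations below are finite.

## 3. FIEM: NON ASYMPTOTIC RATES

Following [13], the path is stopped at a time $K\in\{0,\dots,K_{\max}-1\}$ drawn independently of the indices. The three error criteria of [6] are

$$\mathsf E_0=\mathbb E\|\nabla V(\widehat S^K)\|^2,\qquad \mathsf E_1=\mathbb E\|h(\widehat S^K)\|^2,\qquad \mathsf E_2=\mathbb E\|\widetilde S^{K+1}-\bar s\circ\mathsf T(\widehat S^K)\|^2 .$$

Let $\Delta V=\mathbb E[V(\widehat S^0)-V(\widehat S^{K_{\max}})]$. For $0<Cn^{-1/3}<\lambda<1$, define

$$f_n(C,\lambda)=\frac{L_{\dot V}}{2L}\left(\frac1{n^{2/3}}+\frac{C}{\lambda-Cn^{-1/3}}\Big(\frac1n+\frac1{1-\lambda}\Big)\right).$$

Assumptions A1 to A3 are in force from now on. Propositions 1 to 3 are numbered as in [6], and Proposition 2 is the main theorem.

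**Proposition 1** *Let $K$ be uniform and $\mu\in(0,1)$. Suppose that $0<Cn^{-1/3}<\lambda<1$ and $\sqrt C f_n(C,\lambda)\le\mu v_{\min}$. With the constant step size $\gamma=\sqrt C\,n^{-2/3}L^{-1}$,*

$$v_{\max}^{-2}\mathsf E_0\le\mathsf E_1+\frac{\gamma L_{\dot V}}{2v_{\min}}\mathsf E_2\le\frac{n^{2/3}}{K_{\max}}\,\frac{L\,\Delta V}{\sqrt C(1-\mu)v_{\min}} .$$

Proposition 1 of [6] is obtained for $n\ge2$ and $\lambda=C$. A general $\lambda$ covers the refinement in [6, Eq. (9)].

**Proposition 2** *Let $K$ be uniform, $\mu,\lambda\in(0,1)$ and $C>0$. Suppose that $n^{1/3}K_{\max}^{-2/3}\le\lambda/C$ and*

$$\sqrt C\,\frac{L_{\dot V}}{2L}\left(1+C\Big(1+\frac1{1-\lambda}\Big)\right)\le\mu v_{\min}. \tag{3}$$

*With the constant step size $\gamma=\sqrt C\,(nK_{\max})^{-1/3}L^{-1}$,*

$$v_{\max}^{-2}\mathsf E_0\le\mathsf E_1+\frac{\gamma L_{\dot V}}{2v_{\min}}\mathsf E_2\le\frac{n^{1/3}}{K_{\max}^{2/3}}\,\frac{L\,\Delta V}{\sqrt C(1-\mu)v_{\min}} .$$

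For a non uniform stopping time, take $n\ge2$ and $C\in(0,1)$ with $\sqrt Cf_n(C,C)=v_{\min}/2$. The function

$$F_{n,C}(g)=\frac{g\,\big(v_{\min}-g\,f_n(C,C)\big)}{Ln^{2/3}}$$

increases continuously on $[0,\sqrt C]$, from $0$ to $c=v_{\min}\sqrt C/(2Ln^{2/3})$.

**Proposition 3** *Let $n$ and $C$ be as just described. Suppose that $p_k=\mathbb P(K=k)>0$ for all $k<K_{\max}$, and put $p_\star=\max_kp_k$. Let $g_k\in(0,\sqrt C]$ solve $F_{n,C}(g_k)=c\,p_k/p_\star$, and put $\upsilon_k=g_k^2\,p_\star/p_k$. With the step sizes $\gamma_{k+1}=g_k\,n^{-2/3}L^{-1}$,*

$$v_{\max}^{-2}\mathsf E_0\le\mathsf E_1+\frac{L_{\dot V}}{L}\frac{\min_k\upsilon_k}{\sqrt C\,v_{\min}n^{2/3}}\mathsf E_2\le n^{2/3}p_\star\frac{2L\,\Delta V}{\sqrt C\,v_{\min}} .$$

The next statement is not in [6]. For $K_{\max}\le n$, its step size scales like the one used for an SVRG epoch of length $K_{\max}$ in [14].

**Proposition 4** *Let $K$ be uniform, $\mu\in(0,1)$ and $N=\min(n,K_{\max})$. Suppose that $0<C\le1/2$ and $\sqrt C(1+16C)L_{\dot V}/(2L)\le\mu v_{\min}$. With the constant step size $\gamma=\sqrt C\,N^{-2/3}L^{-1}$,*

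$$v_{\max}^{-2}\mathsf E_0\le\mathsf E_1+\frac{\gamma L_{\dot V}}{2v_{\min}}\mathsf E_2\le\frac{N^{2/3}}{K_{\max}}\,\frac{L\,\Delta V}{\sqrt C(1-\mu)v_{\min}} .$$

To read off complexities, suppose that $V$ is bounded below, so that $\Delta V\le V(\widehat S^0)-\inf V$. Treat this gap and the constants of A3 as fixed. Proposition 2 then gives accuracy $\epsilon\in(0,1)$ with $K_{\max}=O(\sqrt n\,\epsilon^{-3/2})$, and Proposition 4 gives it with $K_{\max}=O(\min(n^{2/3}\epsilon^{-1},\epsilon^{-3}))$. The second order is never larger than the first, since

$$\sqrt n\,\epsilon^{-3/2}=(n^{2/3}\epsilon^{-1})^{3/4}(\epsilon^{-3})^{1/4}.$$

As in [6], these are iteration counts. Filling the initial table costs $n$ further evaluations.

## 4. PROOFS

### 4.1. One inequality for all step sizes

Write $a_k=\mathbb E\|h(\widehat S^k)\|^2$ and $e_k=\mathbb E\|\widetilde S^{k+1}-\bar s\circ\mathsf T(\widehat S^k)\|^2$. Sums over $k$ run from $0$ to $K_{\max}-1$.

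**Theorem** *Let $\gamma\ge\max_k\gamma_k$, and set*

$$\rho=\sqrt{(1-1/n)(1+\gamma^2L^2)},\qquad m=\sum_{j=0}^{K_{\max}-1}\rho^j,\qquad \kappa=\frac{L_{\dot V}}2\big(1+\gamma^2L^2m^2\big).$$

*Then*

$$\sum_k\gamma_{k+1}(v_{\min}-\kappa\gamma_{k+1})\,a_k+\frac{L_{\dot V}}2\sum_k\gamma_{k+1}^2e_k\le\Delta V. \tag{4}$$

*Proof.* Entry $i$ of the table was computed at an earlier iterate, so $\mathsf S_{k+1,i}=\bar s_i\circ\mathsf T(\widehat S^k-Z_{k,i})$. The *lag* $Z_{k,i}$ is given by

$$Z_{0,i}=0,\qquad Z_{k+1,i}=\mathbf 1_{\{I_{k+2}\ne i\}}\big(Z_{k,i}+\widehat S^{k+1}-\widehat S^k\big)\quad(k\le K_{\max}-2).$$

On arrays $Y=(Y_1,\dots,Y_n)$ of random vectors, use the weighted $L^2$ seminorm defined by $\|Y\|_*^2=n^{-1}\sum_iL_i^2\,\mathbb E\|Y_i\|^2$. A single vector $U$ stands for the array $(U,\dots,U)$, so that $\|U\|_*^2=L^2\,\mathbb E\|U\|^2$. Put

$$r_k=\|Z_k\|_*,\qquad u_k=\|\gamma_{k+1}h(\widehat S^k)\|_*=\gamma_{k+1}L\sqrt{a_k}.$$

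*(i) The lag bounds the noise.* Let $D_{k,i}=\bar s_i\circ\mathsf T(\widehat S^k)-\mathsf S_{k+1,i}$, and let $\bar D_k$ be its average over $i$. Then $\mathbb E\|\bar D_k\|^2=e_k$, and (2) reads

$$\widehat S^{k+1}-\widehat S^k=\gamma_{k+1}\big(h(\widehat S^k)+\xi_k\big),\qquad \xi_k=D_{k,J_{k+1}}-\bar D_k .$$

Given the indices drawn before $J_{k+1}$, the variables $\widehat S^k,Z_k,D_k$ are fixed and $\xi_k$ is centered. Hence $\xi_k$ is orthogonal in $L^2$ to every function of these variables. By the variance formula and the Lipschitz bound $\|D_{k,i}\|\le L_i\|Z_{k,i}\|$,

$$\mathbb E\|\xi_k\|^2=\frac1n\sum_{i=1}^n\mathbb E\|D_{k,i}\|^2-e_k\le r_k^2-e_k. \tag{5}$$

*(ii) The drift bounds the lag.* The index $I_{k+2}$ is independent of the earlier ones, which gives the first line below. The second uses the triangle inequality and the orthogonality of $\xi_k$ and $Z_k$, and the third uses (5):

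$$\begin{aligned}
r_{k+1}&=\sqrt{1-1/n}\;\big\|Z_k+\gamma_{k+1}\xi_k+\gamma_{k+1}h(\widehat S^k)\big\|_*\\
&\le\sqrt{1-1/n}\;\big(r_k^2+\gamma_{k+1}^2L^2\,\mathbb E\|\xi_k\|^2\big)^{1/2}+u_k\\
&\le\rho\,r_k+u_k .
\end{aligned}\tag{6}$$

Since $r_0=0$, we get $r_k\le\sum_{j<k}\rho^ju_{k-1-j}$. Thus the vector $(r_k)$ is bounded entrywise by a combination of shifted copies of $(u_k)$, with total weight at most $m$. The triangle inequality in $\mathbb R^{K_{\max}}$ gives

$$\sum_kr_k^2\le m^2\sum_ku_k^2=m^2L^2\sum_k\gamma_{k+1}^2a_k. \tag{7}$$

*(iii) Descent.* Apply (1) to the step from $\widehat S^k$ to $\widehat S^{k+1}$ and take expectations. The terms linear in $\xi_k$ vanish, so A3 and (5) yield

$$\mathbb EV(\widehat S^{k+1})\le\mathbb EV(\widehat S^k)-\gamma_{k+1}v_{\min}a_k+\frac{L_{\dot V}}2\gamma_{k+1}^2\big(a_k+r_k^2-e_k\big).$$

Sum over $k$, and bound $\sum_k\gamma_{k+1}^2r_k^2\le\gamma^2\sum_kr_k^2$ by (7). This gives (4). ∎

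### 4.2. From the geometric sum to the rates

In each proposition, the left inequality follows from $\|\nabla V\|\le v_{\max}\|h\|$.

If $K$ is uniform, all step sizes equal $\gamma$, and $\gamma\kappa\le\mu v_{\min}$, then (4) gives

$$\mathsf E_1+\frac{\gamma L_{\dot V}}{2(1-\mu)v_{\min}}\mathsf E_2\le\frac{\Delta V}{\gamma K_{\max}(1-\mu)v_{\min}} .$$

For Propositions 1, 2 and 4 it therefore suffices to check that

$$\gamma\kappa=\frac{L_{\dot V}}{2L}\big(\gamma L+(\gamma L)^3m^2\big)\le\mu v_{\min}. \tag{8}$$

Put $x=n\gamma^2L^2$, so that $1-\rho^2\ge(1-x)/n$. When $x<1$, we have $\rho<1$ and

$$m\le\frac{1+\rho}{1-\rho^2}\le\frac{2n}{1-x},\qquad\qquad m^2\le K_{\max}\sum_{j\ge0}\rho^{2j}\le\frac{nK_{\max}}{1-x}, \tag{9}$$

where the second estimate uses the Cauchy–Schwarz inequality.

*Proof of Proposition 1.* Here $x=Cn^{-1/3}<\lambda$. Since $(1-x)^2\ge4(1-\lambda)(\lambda-x)$, the first estimate in (9) gives

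$$\kappa\le\frac{L_{\dot V}}2\left(1+\frac{Cn^{2/3}}{(1-\lambda)(\lambda-x)}\right)\le Ln^{2/3}f_n(C,\lambda). \tag{10}$$

Hence $\gamma\kappa\le\sqrt Cf_n(C,\lambda)\le\mu v_{\min}$. ∎

*Proof of Proposition 2.* Here $x=Cn^{1/3}K_{\max}^{-2/3}\le\lambda$ and $(\gamma L)^3=C^{3/2}/(nK_{\max})$. The second estimate in (9), followed by (3), gives

$$\gamma\kappa\le\sqrt C\,\frac{L_{\dot V}}{2L}\left(\frac1{(nK_{\max})^{1/3}}+\frac C{1-\lambda}\right)\le\mu v_{\min}.\qquad ∎$$

*Proof of Proposition 3.* All step sizes are at most $\gamma=\sqrt Cn^{-2/3}L^{-1}$, so (10) holds with $\lambda=C$. The coefficients in (4) then satisfy

$$\gamma_{k+1}(v_{\min}-\kappa\gamma_{k+1})\ge F_{n,C}(g_k)=\frac{c\,p_k}{p_\star},\qquad \frac{L_{\dot V}}2\gamma_{k+1}^2=\frac{c\,p_k}{p_\star}\cdot\frac{L_{\dot V}\,\upsilon_k}{L\sqrt C\,v_{\min}n^{2/3}} .$$

Multiply (4) by $p_\star/c$, and use $\mathsf E_1=\sum_kp_ka_k$ and $\mathsf E_2=\sum_kp_ke_k$. ∎

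*Proof of Proposition 4.* We have $N\gamma^2L^2\le1/2$. If $N=n$, then $m\le4N$ by (9). If $N=K_{\max}$, each of the $N$ terms of $m$ is at most $\exp(N\gamma^2L^2/2)\le e^{1/4}$, so again $m\le4N$. Thus $\gamma L+(\gamma L)^3m^2\le\sqrt C(1+16C)$, and (8) holds. ∎

### 4.3. Comparison with the squared recursion

In our notation, the method of [8, 4, 7] replaces (6) by a family of recursions of the type

$$r_{k+1}^2\le\Big(1-\frac1n+\beta_{k+1}+\gamma_{k+1}^2L^2\Big)r_k^2+\Big(1+\frac1{\beta_{k+1}}\Big)u_k^2,\qquad\beta_{k+1}>0 .$$

The coefficients in the analogue of (4) are then sums of products of these factors, and the $\beta_k$ must be chosen before they can be estimated. The choice $\beta_k=(1-\lambda)/n$ produces exactly the expression $f_n(C,\lambda)$.

The proof in Section 4.1 needs neither these parameters nor these weights, and it imposes no condition on the step sizes. The quantities $\lambda$ and $f_n$ enter only in Section 4.2, to match the statements of [6]. The two rates $n^{2/3}/K_{\max}$ and $n^{1/3}/K_{\max}^{2/3}$ come from the two estimates (9) of the single number $m$.
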